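\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mdframed}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prr}{\mathrm{Pr}}
\newcommand{\Prb}{\mathrm{Pr}^{\circ}}
\newcommand{\ALG}{\textnormal{\textsc{alg}}}
\newcommand{\Smp}{\mathsf{Smp}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\First}{\cE_{\mathrm{First}}}
\newcommand{\Pull}{\mathsf{Pull}}
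\newcommand{\Arr}{\mathsf{Arrive}}
\newcommand{\Stall}{\mathsf{Stall}}
\newcommand{\DT}{\widetilde{\Delta}}
\newcommand{\kl}[2]{\mathbb{D}(#1\,\|\,#2)}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof that the Best Arm Evades:\\
Multi-pass Streaming Lower Bounds from a Single Run on Fair Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the multi-pass streaming lower bound of Assadi and Wang [COLT'24] for pure exploration in multi-armed bandits (MABs). Their bound says that finding the best of $n$ arms with $O(n/\Delta^2)$ samples and a memory of $o(n/\log^3(1/\Delta))$ arms takes $\Omega(\log(1/\Delta)/\log\log(1/\Delta))$ passes, where $\Delta$ is the unknown gap between the two largest means. Our proof consists of one KL-divergence computation, Markov's inequality, and a union bound. It yields their main theorem, on their hard distribution, with better parameters. The same computation also removes the $\log\log$ factor: $\Omega(\log(1/\Delta))$ passes are needed even with a memory of $n/4$ arms.
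\end{abstract}

\section{Introduction}

In pure exploration for multi-armed bandits (MABs), an algorithm samples from $n$ arms with unknown reward distributions and has to return the arm of largest mean. Let $\Delta$ be the difference between the two largest means. When $\Delta$ is known, the worst-case number of samples needed for a constant error probability is $\Theta(n/\Delta^2)$ \cite{EMM02,MT04}.

In the streaming model of Assadi and Wang \cite{AW20}, the arms are presented one at a time and only a few of them can be kept for later sampling. Here the knowledge of $\Delta$ matters a great deal. With it, one pass and one stored arm suffice for $O(n/\Delta^2)$ samples \cite{AW20}. Without it, single-pass algorithms with $o(n)$ memory admit no sample bound in terms of $n$ and $\Delta$ \cite{AW22}, while $O(\log(1/\Delta))$ expected passes and one stored arm suffice to come within a $\log\log(1/\Delta)$ factor of $n/\Delta^2$ \cite{JHTX21}. Assadi and Wang \cite{AW24} then proved that $\Omega(\log(1/\Delta)/\log\log(1/\Delta))$ passes are necessary. Their proof is a long induction that follows the memory and the posterior beliefs of the algorithm from pass to pass. This raises the following question.
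\begin{quote}\centering
\emph{Can the lower bound be proved without tracking what the algorithm knows after each pass?}
\end{quote}
We show that it can, and that the shorter argument gives more.

\begin{result}[Informal version of Theorem~\ref{thm:main}]
The main theorem of \cite{AW24} on $P$-pass algorithms holds with the memory bound $n/(20000P^3)$ relaxed to $n/(30P)$, with the bound $999/1000$ on the success probability lowered to $3/5$, and for randomized algorithms.
\end{result}

\begin{result}[Informal version of Corollary~\ref{cor:main}]\label{rst:log}
A streaming algorithm that stores at most $n/4$ arms, uses $O(n/\Delta^2)$ samples in expectation, and finds the best arm with probability $2/3$ needs $\Omega(\log(1/\Delta))$ passes in expectation.
\end{result}

The only outside facts we use are the chain rule for KL divergence and Pinsker's inequality.

\subsection{Our Techniques}

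The hard instances of \cite{AW24} split the stream into batches that arrive in the order $B_{P+1},\dots,B_1$. Batch $B_p$ may hide an arm of mean $1/2+\eta_p$, where $\eta_1\gg\dots\gg\eta_{P+1}$. The analysis there starts from two single-arm lower bounds. It lifts them by direct-sum reductions to an arm-trapping lemma and a sample-knowledge lemma, and lifts these in turn to the streaming setting. It then maintains two invariants, memory-obliviousness and batch-obliviousness, through a case analysis of each pass. Much of the work comes from conditioning on these invariants, which changes the distribution of the instance.

We avoid this conditioning by making two changes. First, we study one \emph{blind} run of the algorithm, in which every pull is answered by a fair coin. This run is independent of the instance, so there is no posterior to follow and a small memory is unlikely to contain the best arm. Second, we measure time in pulls instead of passes. We fix in advance consecutive \emph{windows} of pulls $W_1,W_2,\dots$, such that $W_p$ begins well before a bias of $\eta_p$ can be detected and ends well after the sample budget for gap $\eta_p$ is spent.

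Suppose the best arm is in $B_p$. Until that arm is pulled inside $W_p$, or $W_p$ ends, the real run is statistically close to the blind run (Lemma~\ref{lem:cut}). The real run almost always halts before $W_p$ ends. Hence the blind run must also halt by then, or else read from $B_p$ during $W_p$. But reading from $B_1,B_2,\dots,B_{P+1}$ in this order takes $P+1$ passes. So a $P$-pass algorithm almost never reads from $B_{P+1}$ during $W_{P+1}$, and it misses a best arm hidden there.

For Result~\ref{rst:log} we drop the batches and hide a single arm anywhere in the stream. Each window then costs a constant fraction of a pass in expectation. Linearity of expectation replaces the union bound, so consecutive gaps need only differ by a constant factor instead of $\mathrm{poly}(P)$. This is what removes the $\log\log(1/\Delta)$.

\subsection{Related Work}

The distribution in Theorem~\ref{thm:main}, and the insight that its reversed order costs one pass per batch, are due to \cite{AW24}, who build on the regret lower bound of Agarwal, Khanna and Patil \cite{AKP22}. Karpov and Wang \cite{KW25} turned the induction of \cite{AW24} into a general framework and applied it to instances with a known gap. We are not aware of another proof of the theorem, or of an earlier removal of the $\log\log$ factor.

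The closest streaming work in method is that of He, Ye and Zhang \cite{HYZ25} on regret minimization. They replace the batches and the pass elimination of \cite{AKP22} by a likelihood argument that applies directly to randomized algorithms and allows linear memory. Their argument bounds the amount of exploration in each pass, whereas ours counts arrivals in fixed windows.

Our ingredients all have precedents outside of streaming. Comparing a randomly planted arm with the all-fair instance through the chain rule and Pinsker's inequality is the classical argument of Auer et al.~\cite{ACFS02}. Paying only for the samples on which an event depends appears in \cite{MT04}, and recently as a ``localized change of measure'' in \cite{HLZH26}. Chen and Li \cite{CL15} use disjoint time windows, one for each gap, under a zero-gap instance in their lower bound for testing the sign of a mean. Gao et al.~\cite{GHRZ19} use a fixed time grid against adaptively chosen batches. Related lower bounds on rounds of adaptivity in pure exploration appear in \cite{TZZ19,TD25}. Our contribution is a way of combining these ideas that makes the induction over passes unnecessary.

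\section{Preliminaries}

\paragraph{Notation.} Arms are named by their positions $1,\dots,n$ in the stream. In an \emph{instance} $I$, arm $j$ has rewards distributed as $\Bern(1/2+\delta_j)$, and we call $\delta_j$ its \emph{bias}. All our instances have biases in $[0,1/4]$ and a unique best arm, denoted $i^*$. Logarithms are natural.

\subsection{The Multi-pass Streaming MABs Model}

We work in the model of \cite{AW24}. In every pass, the arms \emph{arrive} in the order $1,\dots,n$. An algorithm with memory $s\geq 1$ \emph{holds} the most recently arrived arm together with at most $s$ stored arms. In one step it may pull an arm it holds, store the arriving arm, discard a stored arm, let the next arm arrive, or halt and return a stored arm. Each step may depend arbitrarily on a random seed and on the entire history. We assume that the algorithm never goes on forever without pulling or halting. We write $\Smp$ for its number of pulls. A \emph{$P$-pass} algorithm never starts pass $P+1$.

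\subsection{Windows and Blind Runs}

It is convenient to imagine that, after halting, the algorithm pulls its returned arm forever. These extra pulls do not count toward $\Smp$, and no arm arrives during them. Thus for every $t\geq1$ the run has a $t$-th pulled arm $A_t$ and a $t$-th reward $X_t$, and $A_t$ is determined by the seed and $X_1,\dots,X_{t-1}$.

For integers $0\leq a<T$, the \textbf{window} $(a,T]$ is the part of the run that starts right after pull $a$ (at the very beginning if $a=0$) and ends with pull $T$.

\begin{observation}\label{obs:window}
For every run and every window $(a,T]$:
\begin{enumerate}[label=(\roman*),nosep]
\item at most $s+1$ arms are pulled in the window without arriving in it;
\item if $\Smp<T$, then the returned arm is pulled in the window;
\item if some arm arrives in the window, then $\Smp\geq a$.
\end{enumerate}
\end{observation}
\begin{proof}
The arms in (i) are held when the window starts. In (ii), the returned arm is $A_T$. In (iii), the algorithm has not halted before pull $a$.
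\end{proof}

Given a distribution over instances, we consider two experiments. In the \textbf{real} experiment, written $\Prr$, we draw $I$ and run the algorithm on it. In the \textbf{blind} experiment, written $\Prb$, we draw $I$ in the same way but answer all pulls with independent fair coins. \emph{In the blind experiment the run is independent of $I$.} The limits on memory and passes still hold there, since every finite reward sequence also has positive probability in the real experiment.

\section{Main Result}

We first recall the hard distribution of \cite{AW24}. Its parameters are integers $P\geq2$ and $C\geq1$, and $n$ is a multiple of $P+1$.

\begin{mdframed}
\textbf{Distribution $\cD(P,C)$} \cite{AW24}. Let $b:=n/(P+1)$ and $\eta_p:=(6CP)^{-15p}$.
\begin{enumerate}[nosep]
\item The stream consists of batches $B_{P+1},B_P,\dots,B_1$ of $b$ arms each, in this order.
\item Draw $\Theta_1,\dots,\Theta_P$ independently from $\Bern(\frac1{2P})$, and set $\Theta_{P+1}:=1$.
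\item Independently for each $p$ with $\Theta_p=1$, give bias $\eta_p$ to a uniformly random arm of $B_p$. All other arms have bias $0$.
\end{enumerate}
\end{mdframed}

Let $\First(p)$ be the event that $p$ is the smallest index with $\Theta_p=1$.

\begin{theorem}\label{thm:main}
Let $P\geq2$ and $C\geq1$ be integers, and let $\ALG$ be a deterministic or randomized $P$-pass algorithm with memory $s\leq n/(30P)$. Assume that for $I\sim\cD(P,C)$,
\[
\Exp[\Smp\mid\First(p)]\leq C\cdot\frac{n}{\eta_p^2}\qquad\text{for all }p\in[P+1].
\]
Then $\ALG$ returns the best arm of $I\sim\cD(P,C)$ with probability less than $3/5$.
\end{theorem}

Theorem~1 of \cite{AW24} is the same statement for deterministic algorithms with $s\leq n/(20000P^3)$, with $999/1000$ in place of $3/5$. It is therefore contained in Theorem~\ref{thm:main}.

For the bound in terms of $\Delta$, a simpler distribution does better. In $\cU(\Delta)$, one uniformly random arm out of all $n$ has bias $\Delta$ and the others have bias $0$.

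\begin{theorem}\label{thm:log}
Let $0<\DT\leq1/4$ and $C\geq1$, and let $\ALG$ be a deterministic or randomized algorithm with memory $s\leq n/4$. Assume that for every $\Delta\in[\DT,1/4]$, on $\cU(\Delta)$ it returns the best arm with probability at least $2/3$ and has $\Exp[\Smp]\leq Cn/\Delta^2$. Then its expected number of passes on $\cU(\DT)$ is at least
\[
\frac1{12}\left\lfloor\frac{\log(1/(4\DT))}{2\log(60C)}\right\rfloor .
\]
\end{theorem}

\begin{corollary}[Formalization of Result~\ref{rst:log}]\label{cor:main}
For every $0<\DT\leq1/4$ there is a family of instances, all with gap $\Delta\geq\DT$, with the following property. If an algorithm with memory at most $n/4$ has success probability at least $2/3$ and expected sample complexity $O(n/\Delta^2)$ on each instance of the family, then it makes $\Omega(\log(1/\DT))$ passes in expectation on one of them, whose gap is $\DT$.
\end{corollary}
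\begin{proof}
Take the union of the supports of $\cU(\Delta)$ for $\Delta\in[\DT,1/4]$, and apply Theorem~\ref{thm:log} with constant $C$. Some instance in the support of $\cU(\DT)$ needs at least the average number of passes.
\end{proof}

This contains the corresponding corollary of \cite{AW24}, which assumes memory $o(n/\log^3(1/\DT))$ and success probability $1999/2000$, and gives $\Omega(\log(1/\DT)/\log\log(1/\DT))$ passes.

\begin{remark}
In Theorem~\ref{thm:log}, $C$ may depend on $\DT$. With $C=\mathrm{polylog}(1/\DT)$ we get $\Omega(\log(1/\DT)/\log\log(1/\DT))$ passes, which recovers the extension noted at the end of \cite{AW24}. The sample bound stated in \cite{JHTX21} corresponds to $C=O(\log\log(1/\DT))$. For that budget, their $O(\log(1/\DT))$ passes are thus optimal up to a factor of $O(\log\log\log(1/\DT))$.
\end{remark}

Section~\ref{sec:aux} proves the one lemma we need. Sections~\ref{sec:main} and~\ref{sec:log} derive the two theorems from it.

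\section{An Auxiliary Lemma for Pure Exploration in MABs}\label{sec:aux}

The lemma makes no use of the limits on memory or passes. Given a window $(a,T]$, the \textbf{cut run} is the run stopped just before the first pull of $i^*$ in the window, or just after pull $T$ if there is no such pull. The cut run samples the best arm only during its first $a$ pulls.

\begin{lemma}[Cut-run lemma]\label{lem:cut}
Fix a window $(a,T]$ and a finitely supported distribution over instances such that, for every arm $j$,
\[
\Exp[\delta_j^2]\leq u\qquad\text{and}\qquad\Exp[\delta_j^2\cdot\ind{j\neq i^*}]\leq v .
\]
Then for every algorithm and every event $\cE$ determined by $I$ and the cut run,
\[
|\Prr(\cE)-\Prb(\cE)|\leq\sqrt{2(au+Tv)} .
\]
\end{lemma}
\begin{proof}
By averaging over the seed, we may assume that the algorithm is deterministic. For $t\in[T]$, let $Y_t:=X_t$ if pull $t$ belongs to the cut run, and $Y_t:=\bot$ otherwise. The tuple $(I,Y_1,\dots,Y_T)$ determines $\cE$. Let $\nu$ and $\nu^\circ$ be its real and blind distributions.

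The values $I,Y_1,\dots,Y_{t-1}$ determine whether $Y_t=\bot$. If $Y_t\neq\bot$, they also determine $A_t$, and given these values $Y_t$ is $\Bern(1/2)$ under $\nu^\circ$ and $\Bern(1/2+\delta_{A_t})$ under $\nu$. For $\delta\in[0,1/4]$,
\[
\kl{\Bern(1/2)}{\Bern(1/2+\delta)}=\frac12\log\frac1{1-4\delta^2}\leq\frac{2\delta^2}{1-4\delta^2}\leq4\delta^2 .
\]
Since $I$ has the same distribution in both experiments, the chain rule (Fact~\ref{fact:chain}) gives
\[
\kl{\nu^\circ}{\nu}\leq4\sum_{t=1}^T\Exp^\circ\big[\delta_{A_t}^2\cdot\ind{Y_t\neq\bot}\big].
\]
These expectations are taken in the blind experiment, where $A_t$ is independent of $I$. So each term with $t\leq a$ is at most $\sum_j\Prb(A_t=j)\,\Exp[\delta_j^2]\leq u$. For $t>a$, the event $Y_t\neq\bot$ implies $A_t\neq i^*$, so the term is at most $\sum_j\Prb(A_t=j)\,\Exp[\delta_j^2\cdot\ind{j\neq i^*}]\leq v$. Hence $\kl{\nu^\circ}{\nu}\leq4(au+Tv)$, and Pinsker's inequality (Fact~\ref{fact:pinsker}) finishes the proof.
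\end{proof}

\section{The Multi-Pass Lower Bound: Proof of Theorem~\ref{thm:main}}\label{sec:main}

\paragraph{Additional notation.} Let $\lambda:=(6CP)^{15}$, so that $\eta_p=\lambda^{-p}$, and let $\eps:=\lambda^{-1/2}$. Set $T_0:=0$ and, for $p\in[P+1]$,
\[
T_p:=b\,\lambda^{2p+1},\qquad W_p:=(T_{p-1},T_p].
\]
Write $\Prr_p$ and $\Prb_p$ for the real and blind experiments with $I\sim\cD(P,C)\mid\First(p)$. The blind run has the same distribution for every $p$, so we write $\Prb$ for events that depend on this run alone. We use three events:
\begin{itemize}[nosep]
\item $\Pull_p$: the best arm $i^*$ is pulled in $W_p$;
\item $\Arr_p$: some arm of $B_p$ arrives in $W_p$;
\item $\Stall_p$: no arm of $B_p$ arrives in $W_p$, and $\Smp\geq T_p$.
\end{itemize}

\subsection{Three Estimates for One Window}

Given $\First(p)$, the arm $i^*$ is uniform in $B_p$ and has bias $\eta_p$. Every other arm has bias at most $\eta_p/\lambda$, and each fixed arm has nonzero bias with probability at most $1/b$. So Lemma~\ref{lem:cut} applies to $W_p$ with $u=\lambda^{-2p}/b$ and $v=\lambda^{-2p-2}/b$. As $T_{p-1}u+T_pv\leq2/\lambda$,
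\begin{equation}\label{eq:close}
|\Prr_p(\cE)-\Prb_p(\cE)|\leq2\eps\quad\text{for every $\cE$ determined by $I$ and the run cut for $W_p$.}
\end{equation}
The event $\Pull_p$ is of this kind: it says that the cut run has fewer than $T_p$ pulls. So is the event $\{\neg\Pull_p,\ \Smp\geq T_p\}$: it says that the cut run has $T_p$ pulls and contains no halting step.

Next, by Markov's inequality and the assumed sample bound,
\begin{equation}\label{eq:markov}
\Prr_p(\Smp\geq T_p)\leq\frac{Cn\lambda^{2p}}{T_p}=\frac{C(P+1)}{\lambda}\leq\eps .
\end{equation}

Finally, fix any blind run in which $\Arr_p$ fails. It pulls at most $s+1$ arms of $B_p$ in $W_p$ by Observation~\ref{obs:window}(i), and $i^*$ is still uniform in $B_p$. Hence, for every such run,
\begin{equation}\label{eq:memory}
\Prb_p(\Pull_p\mid\text{the run})\leq\frac{s+1}{b}\leq\frac{2(P+1)}{30P}\leq\frac1{10}.
\end{equation}

\subsection{Putting Everything Together}

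\paragraph{The blind run rarely stalls.} Using \eqref{eq:memory}, \eqref{eq:close} and \eqref{eq:markov} in this order,
\[
\tfrac9{10}\,\Prb(\Stall_p)\leq\Prb_p(\neg\Pull_p,\ \Smp\geq T_p)\leq\Prr_p(\Smp\geq T_p)+2\eps\leq3\eps .
\]
Thus $\Prb(\Stall_p)\leq4\eps$ for every $p$.

\paragraph{The blind run rarely reads $B_{P+1}$ in the last window.} Since $B_{p+1}$ precedes $B_p$ in the stream, an arrival from $B_{p+1}$ that follows an arrival from $B_p$ belongs to a later pass. So in $P$ passes, the events $\Arr_1,\dots,\Arr_{P+1}$ cannot all hold. Now suppose $\Arr_{P+1}$ holds. Then $\Arr_p$ fails for some $p\leq P$, and $\Smp\geq T_P\geq T_p$ by Observation~\ref{obs:window}(iii). That is, $\Stall_p$ holds. By a union bound,
\begin{equation}\label{eq:last}
\Prb(\Arr_{P+1})\leq4P\eps .
\end{equation}

\paragraph{The real run rarely finds a best arm in $B_{P+1}$.} By Observation~\ref{obs:window}(ii),
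\begin{align*}
\Prr_{P+1}(\ALG\text{ returns }i^*)
&\leq\Prr_{P+1}(\Smp\geq T_{P+1})+\Prr_{P+1}(\Pull_{P+1})\\
&\leq3\eps+\Prb_{P+1}(\Pull_{P+1})&&\text{by \eqref{eq:markov} and \eqref{eq:close}}\\
&\leq3\eps+4P\eps+\tfrac1{10}&&\text{by \eqref{eq:last} and \eqref{eq:memory}.}
\end{align*}
This is less than $1/5$, because $(4P+3)\eps\leq6P\cdot(6P)^{-2}\leq1/12$. The event $\First(P+1)$ has probability $(1-\frac1{2P})^P\geq1/2$. So $\ALG$ errs on $\cD(P,C)$ with probability more than $\frac12\cdot\frac45=\frac25$, which proves Theorem~\ref{thm:main}.\qed

\section{The Logarithmic Lower Bound: Proof of Theorem~\ref{thm:log}}\label{sec:log}

We reuse the notation with new values. Let $\lambda:=(60C)^2$, $\eps:=\lambda^{-1/2}\leq1/60$, and $K:=\lfloor\log_\lambda(1/(4\DT))\rfloor$. We have to show that the expected number of passes is at least $K/12$. Set $T_0:=0$ and, for $p\in[K+1]$,
\[
\eta_p:=\DT\,\lambda^{K+1-p}\in[\DT,1/4],\qquad T_p:=\lceil n\lambda/\eta_p^2\rceil,\qquad W_p:=(T_{p-1},T_p].
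\]
Let $\Prr_p$ and $\Prb_p$ be the real and blind experiments on $\cU(\eta_p)$. In the blind experiment, the joint distribution of $i^*$ and the run does not depend on $p$, and we denote it by $\Prb$.

Lemma~\ref{lem:cut} applies to $W_p$ with $u=\eta_p^2/n$ and $v=0$. Since $T_{p-1}u\leq2/\lambda$, inequality \eqref{eq:close} holds again for all $p\in[K+1]$. Markov's inequality gives $\Prr_p(\Smp\geq T_p)\leq C/\lambda\leq\eps$.

Fix $p\in[K]$. By the success guarantee and Observation~\ref{obs:window}(ii), $\Prr_p(i^*\text{ is pulled in }W_p)\geq2/3-\eps$. So by \eqref{eq:close},
\[
\Prb(i^*\text{ is pulled in }W_p)\geq\tfrac23-3\eps .
\]
In the blind experiment, $i^*$ is uniform in $[n]$ and independent of the run. Observation~\ref{obs:window}(i) and $s+1\leq2s\leq n/2$ therefore give
\[
\Prb(i^*\text{ arrives in }W_p)\geq\tfrac23-3\eps-\tfrac{s+1}{n}\geq\tfrac16-3\eps .
\]
The window $W_p$ ends before $W_{K+1}$ starts, so this event is determined by $I$ and the run cut for $W_{K+1}$. Applying \eqref{eq:close} with index $K+1$,
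\[
\Prr_{K+1}(i^*\text{ arrives in }W_p)\geq\tfrac16-5\eps\geq\tfrac1{12}.
\]
The windows $W_1,\dots,W_K$ are disjoint and $i^*$ arrives at most once per pass. Summing over $p\in[K]$, the expected number of passes on $\cU(\eta_{K+1})=\cU(\DT)$ is at least $K/12$.\qed

\begin{remark}
Following \cite{AW24}, we required the returned arm to be stored. If the algorithm may instead name any arm, the only change is that $s+1$ becomes $s+2$ in Observation~\ref{obs:window}(i). Theorem~\ref{thm:main} then holds whenever $s+2\leq b/10$, which covers $1\leq s\leq n/(20000P^3)$, and Theorem~\ref{thm:log} holds whenever $s+2\leq n/2$.
\end{remark}

\appendix
\section{Standard Technical Tools}

For distributions $\mu,\nu$ on a finite set, the KL divergence is $\kl{\mu}{\nu}:=\sum_z\mu(z)\log\frac{\mu(z)}{\nu(z)}$. Both facts below are proved in \cite{CT06}.

\begin{fact}[Chain rule]\label{fact:chain}
If $\mu$ and $\nu$ are two distributions of a tuple $(Z_0,\dots,Z_T)$, then
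\[
\kl{\mu}{\nu}=\sum_{t=0}^T\Exp_{z\sim\mu}\Big[\kl{\mu(Z_t\mid Z_{<t}=z_{<t})}{\nu(Z_t\mid Z_{<t}=z_{<t})}\Big].
\]
\end{fact}

\begin{fact}[Pinsker's inequality]\label{fact:pinsker}
For every event $\cE$, we have $|\mu(\cE)-\nu(\cE)|\leq\sqrt{\kl{\mu}{\nu}/2}$.
\end{fact}

\end{document}
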